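# Greedy Algorithms for Max-SAT with an Unknown Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max-SAT-CC, the weight of the satisfied clauses is maximized over all assignments with at most $K$ ones. We ask what can be achieved if $K$ is not known in advance and a variable set to one may never be reset. We give a randomized greedy algorithm with running time $O(N\log^2N)$ for clauses of arbitrary length. For every $K\ge3$, it achieves ratio $1-e^{-1}$ in expectation. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this is optimal in polynomial time even if $K$ is known. Randomness is necessary: no deterministic algorithm, whatever its running time, beats $\frac{\sqrt5-1}{2}\approx0.618$. If no clause contains both positive and negative literals, a deterministic greedy algorithm attains this bound for all $K$ in time $O(N\log N)$.

## 1 Introduction

An instance of Max-SAT with cardinality constraint (Max-SAT-CC) consists of clauses with nonnegative weights over variables $x_1,\dots,x_n$, and a budget $K\le n$. We identify an assignment with the set $S$ of indices of its ones. Let $f(S)$ be the weight that $S$ satisfies, and let $\mathrm{Opt}_K=\max_{|S|\le K}f(S)$. If all literals are positive, this is the maximum coverage problem (MCP).

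The greedy algorithm for MCP has ratio $1-e^{-1}$ [7]. Feige [9] proved that every larger ratio is NP-hard to achieve. The greedy algorithm has a second virtue: it does not need to know $K$. Call $S_0\subseteq S_1\subseteq\dots\subseteq S_n$ a *chain* if $|S_K|\le K$ for all $K$. A single greedy run yields a chain all of whose members are $(1-e^{-1})$-approximations.

For arbitrary clauses, Sviridenko [15] obtained ratio $1-e^{-1}$ by rounding a linear program. Byrka et al. [5] gave a simple rounding that loses an additional $\epsilon$. Better ratios are known for clauses of length two [4, 12]; see Austrin and Stanković [1] for their limits. All these algorithms solve a relaxation that depends on $K$, and their solutions for different budgets need not be nested.

Bläser and Manthey [4] also analyzed a greedy algorithm for Max-SAT-CC and found its ratio to be exactly $\frac12$. That algorithm uses $K$ only to decide when to stop, so it computes a chain. This suggests a question that appears not to have been asked. *In the presence of negative literals, how much of the gap between $\frac12$ and $1-e^{-1}$ is the price of not knowing $K$?*

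Chains are the subject of incremental maximization (see Bernstein et al. [2]). Recently, Bienkowski et al. [3] beat the greedy ratio for monotone submodular functions, with no restriction on the running time. These results do not apply here, since the clause $\overline{x_1}\vee x_2$ is neither monotone nor submodular. The same clause rules out the algorithms for a submodular function minus a linear cost, such as the distorted greedy algorithm of Harshaw et al. [11] and the cost-scaled greedy algorithm of Nikolakaki et al. [14].

### 1.1 New Results

Let $N$ be the length of the input. Arithmetic operations and random choices are counted at unit cost.

Our main result is an algorithm with running time $O(N\log^2N)$ whose random chain satisfies $\mathbb E f(S_K)\ge(1-e^{-1})\mathrm{Opt}_K$ for every $K\ge3$ (Theorem 1). The algorithm solves no linear program and loses no $\epsilon$. The guarantee does not cover the budgets $1$ and $2$, and the constant in the running time is very large.

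Second, we show that deterministic chains cannot beat $\frac{\sqrt5-1}{2}<1-e^{-1}$ (Theorem 3). This holds even if small budgets are ignored and all clauses are *pure*, i.e., have literals of one sign only. For pure clauses, we match this bound for all $K$ in time $O(N\log N)$ (Theorem 2).

## 2 A Randomized Greedy Algorithm for Arbitrary Clauses

A clause $c$ has weight $w_c$, and $I_c^+$ and $I_c^-$ are the index sets of its positive and negative literals. We may assume that no clause is empty or a tautology, and that $n\le N$. We call $c$ *positive* if $I_c^-=\emptyset$ and *fragile* otherwise. Fragile clauses are satisfied initially but may become violated later.

Let $W$ be the total weight of the fragile clauses. Let $g(S)$ be the weight of the positive clauses that $S$ satisfies, and $v(S)$ the weight of the fragile clauses that it violates. Then
$$f(S)=W+g(S)-v(S).$$
We write $\alpha=1-e^{-1}$, $\beta=e^{-1}$, and $\gamma=\beta/\alpha$. Square brackets around a statement denote its indicator.

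The *type* of a fragile clause is $r=\min\{|I_c^-|,4\}$. If $r\le3$, let $A_c=I_c^-$ and $B_c=I_c^+$. If $r=4$, let $A_c$ consist of four elements of $I_c^-$ and let $B_c=\emptyset$. In both cases, $S$ can violate $c$ only if $A_c\subseteq S$ and $B_c\cap S=\emptyset$. We use the constants
$$(d_1,\dots,d_4)=(1,1,2,4),\qquad(k_1,\dots,k_4)=(1.75,\ 2.05,\ 3,\ 0),$$
and define
$$D_c(T)=\frac{|T\cap A_c|-|T\cap B_c|}{d_r}.$$

The algorithm is given in Figure 1. Each round consists of $s$ small deterministic steps followed by one random draw, where $s$ is a sufficiently large absolute constant. We set
$$h=\frac1{3s},\qquad\delta=h^{1/2},\qquad L=h^{-1/4},\qquad\zeta=\frac1{12sn}.$$
The notation $o(1)$ refers to $s\to\infty$ and is uniform over all instances, clauses, and budgets.

A positive clause stores a number $b_c$, which estimates the probability that it is still unsatisfied. A fragile clause stores a *queue* $Q_c\in[0,\delta]$, the total overflow $u_c$ of this queue, called its *load*, and a *mass* $m_c$. It is *active* while $m_c<L$. Its *price* is
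$$p_c=\pi_r(u_c)\cdot Q_c/\delta$$
while it is active, and zero afterwards. The functions $\pi_r$ are defined in Section 2.1. The *score* of an index $i$ is
$$\sigma_i=\sum_{c\text{ positive},\ i\in I_c^+}w_cb_c-\sum_{c\text{ fragile}}w_cp_cD_c(\{i\}).$$
Thus a fragile clause penalizes the variables that endanger it and rewards those that would rescue it.

> PRICED GREEDY
>
> **Input:** Weighted clauses over $x_1,\dots,x_n$. **Output:** A random chain.
>
> 1. Set $S_0=\emptyset$, all $b_c=1$, and all $Q_c=u_c=m_c=0$.
> 2. For each round $t=1,\dots,n$, perform (a)–(c) $s$ times and then (d) once.
>    - (a) Let $T$ be a set of at most three indices with maximum total score.
>    - (b) For each positive $c$, multiply $b_c$ by $1-h|T\cap I_c^+|$. If now $b_c<\zeta$, set $b_c=0$.
>    - (c) For each active fragile $c$, let $y=Q_c+hD_c(T)$. Add $\max\{0,y-\delta\}$ to $u_c$ and set $Q_c=\min\{\delta,\max\{0,y\}\}$. Add $h|T\cap(A_c\cup B_c)|$ to $m_c$.
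>    - (d) Let $n_{t,i}$ be the number of steps of this round with $i\in T$. Draw at most one index, choosing $i$ with probability $z_{t,i}=1-(1-h)^{n_{t,i}}$. Add it to $S_{t-1}$ to obtain $S_t$.

**Fig. 1.** The randomized algorithm

The draw is well defined because $\sum_iz_{t,i}\le\sum_ihn_{t,i}\le1$. The scores never depend on the outcomes of the draws, so the draws are independent.

Small greedy steps come from the continuous greedy method [6, 10]. Rounding by independent draws was used for Max-SAT-CC in [15, 4], with a fixed distribution. Queue lengths as prices are familiar from network control [13]. Our task is to find prices that work for all budgets at once.

### 2.1 The Prices

We will see in Section 2.2 that a clause of type $r$ and load $u$ is violated with probability at most $H_r(u)+o(1)$, where
$$H_r(u)=\max_{\mu\ge0}\ e^{-\mu}\left(1-e^{-(d_ru+k_r\mu)/r}\right)^r.\tag{1}$$
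Let $\nu=d_r/r$, $\theta=1/(1+k_r)$, and $u_0=\ln(1+k_r)/\nu$. For $r\le3$, let $\omega=d_r/k_r$. Differentiating with respect to $\mu$ gives
$$H_r(u)=\begin{cases}(1-\theta)^re^{\omega(u-u_0)}&\text{if }u<u_0,\\(1-e^{-\nu u})^r&\text{if }u\ge u_0.\end{cases}\tag{2}$$
For $r=4$, only the second case occurs. The function $H_r$ increases to one and has a bounded continuous derivative.

A clause with several negative literals has to charge before it is in real danger. We therefore look ahead and define
$$\hat H_r(u)=\gamma\int_0^\infty H_r(u+y)e^{-\gamma y}\,dy.$$
Then $\hat H_r'=\gamma(\hat H_r-H_r)$. Set $\pi_1=1$ and $\kappa_1=0$. For $r\ge2$, set
$$\pi_r=\kappa_r=\frac{\hat H_r-H_r}{\alpha}=\frac{\hat H_r'}{\beta}.$$
Finally, let $\psi_r(u)=\int_0^u\pi_r(y)\,dy$.

**Lemma 1.** *For every type $r$ and all $u\ge0$, the following hold.*

1. *$0\le\pi_r\le2$, and the total variation of $\pi_r$ is at most $4$.*
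2. *$\psi_r+\kappa_r$ is nondecreasing.*
3. *$\pi_r(u)D_c(O)\le\kappa_r(u)+[O\text{ violates }c]$ for every clause $c$ of type $r$ and every assignment $O$.*
4. *$H_r(u)+\alpha\bigl(\psi_r(u)+\kappa_r(u)\bigr)\le\beta+\psi_r(u)-0.002$.*

*Proof.* Let $r=1$. The first two claims are immediate. The third holds because $D_c(O)\le1$, and $D_c(O)>0$ only if $O$ violates $c$. For the fourth, consider $H_1(u)-\beta u$. This function is at most $1-2/e$ for $u\ge u_0$ and is convex on $[0,u_0]$. Its value at zero is $\frac7{11}(\frac{11}4)^{-4/7}<0.357$. Hence it is always below $\beta-0.002$.

Now let $r\ge2$. The functions $H_r\le\hat H_r$ are nondecreasing with values in $[0,1]$. Since $1/\alpha<2$, the first claim follows.

By (2) and $\nu\le1$, the function $e^uH_r'(u)$ is nondecreasing. So is
$$e^u\hat H_r'(u)=\gamma\int_0^\infty e^{u+y}H_r'(u+y)\,e^{-(1+\gamma)y}\,dy.$$
Thus $\pi_r+\pi_r'\ge0$, which is the second claim.

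We have $D_c(O)\le1$ unless $r\in\{2,3\}$ and $O$ violates $c$. In that case $D_c(O)=1+1/d_r$, so the third claim needs only $\pi_r\le d_r$. For $r=3$, this is part of the first claim. For $r=2$, (2) gives $H_2'\le\frac14$. Hence $\hat H_2'\le\frac14$ and $\pi_2\le e/4<1$.

For the fourth claim, observe that
$$H_r(u)+\alpha\kappa_r(u)=\hat H_r(u)=\hat H_r(0)+\beta\psi_r(u).$$
It remains to check that $\hat H_r(0)\le\beta-0.002=0.36587\ldots$ Integrating (2) yields
$$\hat H_r(0)=\gamma(1-\theta)^r\,\frac{e^{-\omega u_0}-e^{-\gamma u_0}}{\gamma-\omega}+e^{-\gamma u_0}\sum_{i=0}^r\binom ri\frac{(-\theta)^i\gamma}{\gamma+i\nu},$$
where the first term is absent for $r=4$. Rounding each of the two terms up, we get
$$\hat H_2(0)<0.1782+0.1876=0.3658,\qquad\hat H_3(0)<0.1396+0.2099=0.3495,$$
and $\hat H_4(0)<0.3581$. □

Number the steps consecutively over all rounds, and let $u_c(j)$ be the load after step $j$. Let the *charge* $a_c(j)$ be the sum of $p_c\cdot hD_c(T)$ over the first $j$ steps, each price being taken before the update. Individual terms may be negative, but the sum is essentially determined by the load.

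**Lemma 2.** *For every clause $c$ of type $r$ and every $j$, we have $u_c(j)\le L+1$ and $|a_c(j)-\psi_r(u_c(j))|=o(1)$.*

*Proof.* Only the steps in which $c$ is active matter. Their increments $\Delta=hD_c(T)$ satisfy $|\Delta|\le3h$ and $\sum|\Delta|\le L+1$. The load grows by at most $|\Delta|$ in a step, which gives the first claim.

Let $F(y)=\int_0^y\min\{1,\max\{0,\xi/\delta\}\}\,d\xi$. If a step takes $(Q,u)$ to $(Q',u')$, then $F(Q+\Delta)=F(Q')+u'-u$. The derivative of $F$ is $\frac1\delta$-Lipschitz and equals $Q/\delta$ at $Q$. So the step adds to the charge
$$\pi_r(u)\,\frac Q\delta\,\Delta=\pi_r(u)(u'-u)+\pi_r(u)\bigl(F(Q')-F(Q)\bigr)+\chi,\qquad|\chi|\le\Delta^2/\delta.$$
We sum over the steps and use Lemma 1(1). The first terms form a Riemann sum for $\psi_r(u_c(j))$ with error at most $12h$. Since $0\le F(Q)\le\delta/2$, summation by parts bounds the sum of the second terms by $3\delta$ in absolute value. The last terms contribute at most $3h(L+1)/\delta$. The total error is $O(h^{1/4})$. □

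### 2.2 The Random Draws

In this section we fix $K$ and consider the values of $b_c$ and $u_c$ after round $K$.

**Lemma 3.** *$S_K$ satisfies a positive clause $c$ with probability at least $(1-\zeta)(1-b_c)$.*

*Proof.* Imagine that each step independently selects at most one index, every member of $T$ having probability $h$. Then $z_{t,i}$ is the probability that $i$ is selected during round $t$. The union bound gives
$$1-\sum_{i\in I_c^+}z_{t,i}\le\prod_{\text{steps of round }t}\bigl(1-h|T\cap I_c^+|\bigr).$$
Multiplying over the rounds, we see that $c$ stays unsatisfied with probability at most $b_c$ if $b_c>0$, and at most $\zeta$ otherwise. □

Fragile clauses are harder, because a round that draws from $A_c$ cannot also draw from $B_c$.

**Lemma 4.** *$S_K$ violates a clause $c$ of type $r$ with probability at most $H_r(u_c)+o(1)$.*

The effect of this exclusion is measured by
$$R(a,\mu)=-\ln\bigl(1-(e^a-1)(e^\mu-1)\bigr),$$
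which we bound first. Let $\eta=-\ln(1-h)/h=1+O(h)$.

**Lemma 5.** *Let $s$ be sufficiently large and $r\le3$. If $\lambda_1,\dots,\lambda_r\in[0,\frac13]$, $\mu\ge0$, and $\mu+\sum_i\lambda_i\le1$, then*
$$\sum_iR(\eta\lambda_i,\mu)\le(k_r-1.005)\,\mu.$$

*Proof.* The function $R$ is convex in each argument and vanishes if one argument is zero. With $R_0(\mu)=R(\eta/3,\mu)$, the sum is therefore at most
$$3\sum_i\lambda_i\,R_0(\mu)\le\min\{r,\,3(1-\mu)\}\,R_0(\mu).$$
For $\eta=1$, and hence for all $\eta$ close to one,
$$R_0(\tfrac13)<0.171,\qquad R_0(\tfrac23)<0.471,\qquad R_0(1)<1.14.$$
We bound $R_0$ by its chords and use $(1-\mu)(a\mu-b)\le(\sqrt a-\sqrt b)^2\mu$.

- On $[0,\frac13]$, the sum is at most $0.513\,r\mu$.
- On $[\frac13,\frac23]$, it is at most $3(1-\mu)(0.9\mu-0.129)\le1.043\mu$. If $r=1$, it is also at most $R_0(\mu)\le0.707\mu$.
- On $[\frac23,1]$, it is at most $3(1-\mu)(2.007\mu-0.867)\le0.708\mu$.

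The resulting coefficients for $r=1,2,3$ are $0.708$, $1.043$, and $1.539$. Each is below $k_r-1.005$. □

*Proof (of Lemma 4).* Let $\lambda_{t,i}=hn_{t,i}$. Then $\lambda_{t,i}\le\frac13$, $\sum_i\lambda_{t,i}\le1$, and $z_{t,i}=1-e^{-\eta\lambda_{t,i}}$. Put
$$\mu_t=\sum_{i\in B_c}\lambda_{t,i},\qquad\mu=\sum_{t\le K}\mu_t,\qquad\lambda=\sum_{t\le K}\sum_{i\in A_c}\lambda_{t,i}.$$

Round $t$ draws from $B_c$ with probability at least $1-e^{-\mu_t}$. Using an extra coin, choose a subevent $\mathcal E_t$ of this event with probability exactly $1-e^{-\mu_t}$. The clause can be violated only if none of $\mathcal E_1,\dots,\mathcal E_K$ occurs. This has probability $e^{-\mu}$, and we condition on it. The rounds remain independent, and round $t$ misses an index $i\in A_c$ with probability
$$1-z_{t,i}e^{\mu_t}=\exp\bigl(-\eta\lambda_{t,i}-R(\eta\lambda_{t,i},\mu_t)\bigr).$$
Write $e^{-\Lambda_i}$ for the product of these probabilities over $t\le K$, and let $\bar u=\max\{0,(\lambda-\mu)/d_r\}$. For $r\le3$ and $\eta\le1.005$, Lemma 5 gives
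$$\sum_{i\in A_c}\Lambda_i\le\eta\lambda+(k_r-1.005)\mu\le d_r\eta\bar u+k_r\mu.$$
The same bound holds for $r=4$, where $\mu=0$.

If balls are thrown independently, each with its own distribution, the occupancies of the bins are negatively associated (Dubhashi and Ranjan [8]). In particular, the probability that some given bins are all occupied is at most the product of the individual probabilities. Together with the concavity of $\ln(1-e^{-y})$ and (1), this yields
$$\Pr(S_K\text{ violates }c)\le e^{-\mu}\prod_{i\in A_c}(1-e^{-\Lambda_i})\le H_r(\eta\bar u).$$

While $c$ is active, each step increases $Q_c+u_c$ by at least $hD_c(T)$. If $c$ is still active after round $K$, we thus have $\bar u\le u_c+\delta$. Since $u_c\le L+1$, it follows that $\eta\bar u\le u_c+o(1)$. The claim follows because $H_r'$ is bounded.

Otherwise, consider the moment at which $m_c$ reached $L$. If $B_c$ had contributed at least $L/3$ to $m_c$, then the violation probability is at most $e^{-L/3}=o(1)$. If not, $A_c$ had contributed at least $L/3$ more than $B_c$. Then $u_c\ge L/12-\delta$, so $H_r(u_c)=1-o(1)$. The claim holds in both cases. □

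### 2.3 Analysis of the Approximation Ratio

**Theorem 1.** *For a sufficiently large absolute constant $s$,* PRICED GREEDY *returns a chain with*
$$\mathbb E f(S_K)\ge(1-e^{-1})\,\mathrm{Opt}_K\qquad\text{for all }3\le K\le n.$$

*Proof.* Fix $K$ and an optimum assignment $O$. Let $J=sK$ and $q=1/J=3h/K$. After step $j$, put
$$G_j=\sum_{c\text{ positive}}w_c(1-b_c),\qquad\Psi_j=\sum_{c\text{ fragile}}w_ca_c(j),\qquad\Phi_j=G_j-\Psi_j.$$
With $r$ denoting the type of $c$, let
$$M=\max_{0\le j\le J}\ \sum_{c\text{ fragile}}w_c\bigl(a_c(j)+\kappa_r(u_c(j))\bigr),\qquad X=g(O)-v(O)-M.$$

We first show that $\Phi$ approaches $X$. Consider the scores in step $j$. The positive clauses contribute at least $g(O)-G_{j-1}$ to the total score of $O$. Each price $p_c$ lies between zero and $\pi_r(u_c(j-1))$, so Lemma 1(3) gives
$$\sum_{i\in O}\sigma_i\ge g(O)-G_{j-1}-v(O)-\sum_{c\text{ fragile}}w_c\kappa_r(u_c(j-1))\ge X-\Phi_{j-1}.$$
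Pad the scores of $O$ with zeros to a list of $K\ge3$ numbers. The three largest of them sum to at least $3/K$ times the total. By the choice of $T$,
$$\Phi_j-\Phi_{j-1}\ge h\sum_{i\in T}\sigma_i\ge\max\{0,\ q(X-\Phi_{j-1})\}.\tag{3}$$
Hence $\Phi_J\ge0$ and $\Phi_J\ge(1-(1-q)^J)X$. Since $q\le\frac13$ and $K\le n$,
$$1-(1-q)^J\ge1-e^{-1-q/2}\ge\alpha+q/6\ge\alpha+2\zeta.$$
Writing $\alpha'=\alpha+2\zeta$, we conclude that
$$\Phi_J\ge\alpha'X\tag{4}$$
for either sign of $X$.

Next we show that the charges pay for the violated clauses. Let $V=\mathbb E v(S_K)$ and $u_c=u_c(J)$. By Lemmas 4, 2, and 1(2),
$$V+\alpha M\le\sum_{c\text{ fragile}}w_c\Bigl(H_r(u_c)+\alpha\bigl(\psi_r(u_c)+\kappa_r(u_c)\bigr)+o(1)\Bigr).$$
By Lemmas 1(4) and 2, the right-hand side is at most $\beta W+\Psi_J-(0.002-o(1))W$. Moreover, $M=O(L)\cdot W$ and $\zeta\le h$, so $2\zeta(M+W)=o(1)\cdot W$. For sufficiently large $s$, we obtain
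$$V+\alpha'M\le(1-\alpha')W+\Psi_J.\tag{5}$$
Inequalities (5) and (4) together give
$$W+G_J-V\ge\alpha'(W+M)+\Phi_J\ge\alpha'\bigl(W+g(O)-v(O)\bigr)=\alpha'\,\mathrm{Opt}_K.\tag{6}$$

Finally, Lemma 3 shows that $(1-\zeta)G_J\le\mathbb E g(S_K)\le\mathrm{Opt}_K$. In particular, $G_J\le2\,\mathrm{Opt}_K$. Therefore
$$\mathbb E f(S_K)\ge W+G_J-V-\zeta G_J\ge(\alpha'-2\zeta)\,\mathrm{Opt}_K=\alpha\,\mathrm{Opt}_K.\qquad\square$$

### 2.4 Estimating the Running Time

We keep the scores in a heap. For each index $i$, we list the positive clauses with $i\in I_c^+$ and $b_c>0$, and the active fragile clauses with $i\in A_c\cup B_c$. A step touches only the clauses listed for the members of $T$. Choosing the sets $T$ and making the draws takes time $O(n\log n)$ in total.

A positive clause is touched $O(h^{-1}\log\zeta^{-1})=O(\log n)$ times before $b_c$ becomes zero. A fragile clause is touched at most $L/h+1=O(1)$ times. Each touch requires at most one heap update per literal of the clause. Summing over all clauses gives $O(N\log^2N)$.

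A fragile clause can reach only constantly many states, so its prices come from a fixed table. We may round the entries down to multiples of $h$. They then still lie between zero and $\pi_r(u_c)$, and every charge changes by at most $h(L+1)=o(1)$. Thus rational arithmetic suffices.

## 3 A Deterministic Greedy Algorithm for Pure Clauses

Let $\rho=\frac{\sqrt5-1}{2}$ and $\varphi=1/\rho=1+\rho$. Note that $\rho^2=1-\rho$. In this section all clauses are pure, so fragile clauses have only negative literals.

A fragile clause of length $\ell$ that is not yet violated asks the following price for setting one more of its variables to one:
$$p_c=\begin{cases}\varphi&\text{if }\ell=1,\\\rho/(\ell-1)&\text{if at least two of its variables are still zero},\\1&\text{if }\ell\ge2\text{ and exactly one of its variables is still zero}.\end{cases}$$
Violating a clause thus costs $\varphi$ in total. Figure 2 shows the algorithm. If all fragile clauses have length one, it is the cost-scaled greedy algorithm of [14] with factor $\varphi$ in place of $2$.

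> GOLDEN GREEDY
>
> **Input:** Weighted pure clauses over $x_1,\dots,x_n$. **Output:** A chain.
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=1,\dots,n$:
>    - (a) For $i\notin S_{t-1}$, let $\sigma_i$ be the weight of the unsatisfied positive clauses containing $x_i$, minus $\sum_{c:\,i\in I_c^-}w_cp_c$.
>    - (b) If some score is positive, obtain $S_t$ by adding an index of maximum score to $S_{t-1}$. Otherwise set $S_t=S_{t-1}$.

**Fig. 2.** The deterministic algorithm

### 3.1 Analysis of the Approximation Ratio

Let $a_c(t)$ be the sum of the prices paid to a fragile clause $c$ in the first $t$ rounds. Let $p_c(t)$ be its price after these rounds, taken to be zero if $c$ is violated. Call $c$ *critical* if it is violated, or if $\ell\ge2$ and exactly one of its variables is zero. A critical clause stays critical.

Fix $K\ge1$. Set $M_c=\varphi$ if $c$ is critical after round $K$, and $M_c=a_c(K)+\rho$ otherwise.

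**Lemma 6.** *For every fragile clause $c$, every assignment $O$, and every $t\le K$,*
$$a_c(t)+p_c(t)\,|(O\cap I_c^-)\setminus S_t|\le M_c+[O\text{ violates }c].\tag{7}$$
*Furthermore,*
$$[S_K\text{ violates }c]+\rho M_c\le1-\rho+a_c(K).\tag{8}$$

*Proof.* Suppose that $c$ is critical after round $t$. Then either $a_c(t)=\varphi$ and no variable is left, or $a_c(t)=\rho$ and one variable is left at price one. The left-hand side of (7) is at most $\varphi=M_c$.

Suppose that $c$ is not critical after round $t$. Then $a_c(t)\le\min\{a_c(K),\rho\}$, so $a_c(t)+\rho\le M_c$. It suffices to bound the second term of (7) by $\rho+[O\text{ violates }c]$. For $\ell=1$, this term is $(1+\rho)\,[O\text{ violates }c]$. For $\ell\ge2$, it is at most $\frac{\rho}{\ell-1}(\ell-1+[O\text{ violates }c])$. This proves (7).

If $c$ is not critical after round $K$, then (8) reads $\rho a_c(K)+\rho^2\le\rho^2+a_c(K)$. If $c$ is critical but satisfied, it reads $1\le\rho^2+\rho$. If $c$ is violated, it reads $2\le\rho^2+\varphi$. The last two hold with equality. □

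**Theorem 2.** *If all clauses are pure,* GOLDEN GREEDY *returns a chain with $f(S_K)\ge\rho\,\mathrm{Opt}_K$ for all $0\le K\le n$.*

*Proof.* The case $K=0$ is trivial. For $K\ge1$, let $O$ be an optimum assignment. Summing over the fragile clauses, put
$$M=\sum_cw_cM_c,\qquad\Psi_t=\sum_cw_ca_c(t).$$
Let $\Phi_t=g(S_t)-\Psi_t$ and $X=g(O)-v(O)-M$.

By (7), the scores of $O\setminus S_{t-1}$ in round $t\le K$ sum to at least $X-\Phi_{t-1}$. There are at most $K$ of them, so
$$\Phi_t-\Phi_{t-1}\ge\max\{0,\ (X-\Phi_{t-1})/K\}.$$
Since $1-(1-1/K)^K\ge\rho$, this gives $\Phi_K\ge\rho X$. By (8), we have $v(S_K)+\rho M\le(1-\rho)W+\Psi_K$. As in (6), we conclude that
$$f(S_K)\ge\rho(W+M)+\Phi_K\ge\rho\,\mathrm{Opt}_K.\qquad\square$$

No other deterministic algorithm does better, because a better chain need not exist.

**Theorem 3.** *For every $\epsilon>0$ and every integer $K_0\ge1$, there is an instance with pure clauses of length at most two on which every chain has $f(S_K)\le(\rho+\epsilon)\,\mathrm{Opt}_K$ for some $K\ge K_0$.*

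*Proof.* Choose $m\ge\max\{K_0,K_0/\epsilon\}$. Take the clauses $x_0\vee x_i$ for $1\le i\le m$, each of weight $1/m$, and the clause $\overline{x_0}$ of weight $\rho$. The assignment $\{0\}$ shows that $\mathrm{Opt}_{K_0}\ge1$. The assignment $\{1,\dots,m\}$ shows that $\mathrm{Opt}_m=1+\rho$.

If $0\notin S_{K_0}$, then $f(S_{K_0})\le\rho+K_0/m\le(\rho+\epsilon)\,\mathrm{Opt}_{K_0}$. Otherwise $0\in S_m$, and $f(S_m)=1=\rho\,\mathrm{Opt}_m$. □

In particular, Theorem 1 cannot be derandomized. Its guarantee holds in expectation for each $K\ge3$, although on this instance, for small $\epsilon$ and $K_0=3$, no single outcome meets it for all these budgets.

### 3.2 Estimating the Running Time

A positive clause changes its contribution to the scores at most once, and a fragile clause changes its price at most twice. Each change requires at most one heap update per literal. Together with at most $n$ extractions from the heap, this takes time $O(N\log N)$.

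## 4 Conclusions

For budgets $K\ge3$, a randomized algorithm reaches the approximation threshold $1-e^{-1}$ of Max-SAT-CC without knowing $K$, and it does so in nearly linear time. Deterministic algorithms do pay for not knowing $K$. Their ratio is at most $\frac{\sqrt5-1}{2}$, and this is the exact value for pure clauses.

Two questions remain open. The first is whether Theorem 1 extends to $K\in\{1,2\}$. Our analysis needs the steps to be spread over three variables. With two, a single round could violate $\overline{x_1}\vee x_2$ at load zero with probability about $1-e^{-1/2}>e^{-1}$. The second is the best deterministic ratio for arbitrary clauses, which lies between $\frac12$ and $\frac{\sqrt5-1}{2}$ by [4] and Theorem 3.
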